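# Non-Asymptotic Three-Sigma Rules for Unimodal Data with Estimated Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unimodal distributions, the Gauss and Vysochanskii–Petunin inequalities improve Chebyshev's bound by the factor $4/9$, which is the usual justification of the three-sigma rule. They require the true moments, whereas the rule is applied with estimated ones. Stellato, Van Parys and Goulart (2017) proposed the problem of improving the empirical Chebyshev inequality under unimodality. We solve it by separating each observation into a factor with known law and a remainder that is controlled through exchangeability. For every significance level $\alpha\le1/9$ and every sample size $n>1/\alpha$, the empirical Chebyshev interval stays valid when shortened by the optimal factor $2/3$. For star-unimodal data in $\mathbb R^d$ with known mode, the volume of the corresponding ellipsoid can be multiplied by $2/(d+2)$. When the center is the sample mean, the same reduction is valid at all small levels if and only if $d\le10$. For $d\ge11$, it causes a worst-case loss of coverage of exact order $\alpha^2$.

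## 1 Introduction

Flagging an observation that lies several standard deviations from the mean is among the most common procedures in statistics. It underlies control charts, outlier detection and uncertainty sets in optimization. Its nonparametric justification is the Vysochanskii–Petunin inequality [13, 8]: a unimodal variable deviates from its mean by more than $\lambda\ge\sqrt{8/3}$ standard deviations with probability at most $4/(9\lambda^2)$. For $\lambda=3$, this is below $5\%$.

In practice, however, the mean and the variance are *estimated*, and the inequality no longer applies. Saw, Yang and Mo [9] proved a version of Chebyshev's inequality for this situation, and Stellato, Van Parys and Goulart [11] extended it to random vectors. Neither result uses the shape of the distribution, so the factor $4/9$ is lost. Finding less pessimistic bounds under unimodality is posed as a problem in [11, Section 5].

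Our starting point is an idea of Hoppe et al. [3]. To obtain non-asymptotic confidence intervals in high-dimensional regression, they split an error into a **component with known law**, which is integrated exactly, and a **remainder**, which is controlled by its sample moments and exchangeability. Unimodality provides a multiplicative splitting of this kind, since an observation equals the mode plus a known random factor times an arbitrary remainder. The union bound that joins the two parts in [3] would lose the sharp constant here. We join them by exact identities instead.

**Theorem 1 (Informal Version).** *Let $X_1,\dots,X_{n+1}$ be i.i.d. and unimodal, and let $\bar X_n$ and $s_n$ be the mean and standard deviation of the first $n$ observations. Whenever the right-hand side is at most $1/9$,*
$$\mathbb P\big(|X_{n+1}-\bar X_n|>\lambda s_n\big)\le\frac4{9\lambda^2}+\frac1n .$$
*The analogous sharp tail inequality for star-unimodal random vectors holds up to dimension $10$ and fails from dimension $11$ on.*

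The mode need not be known, and no moments need to exist.

**Contributions.** This work makes three contributions.

1. We prove a **Vysochanskii–Petunin inequality with estimated mean and variance**. It is within $1/n$ of the worst case at every sample size to which it applies.
2. We derive **prediction ellipsoids with the optimal volume factor** $2/(d+2)$. They are valid at all levels if the mode is known, and at small levels for $d\le10$ if the center is estimated.
3. We identify a **dimension threshold**. For $d\ge11$ the mean-centered inequality fails, even with known moments, and we determine the order of the failure.

## 2 Background and Problem Formulation

A random vector $X\in\mathbb R^d$ is *star-unimodal* with mode $x_0$ if it can be written as
$$X=x_0+TV,\qquad \mathbb P(T\le\tau)=\tau^d\quad(0\le\tau\le1),\tag{1}$$
where $V$ is an arbitrary random vector independent of $T$. If $X$ has a density, this means that the density is nonincreasing along rays from $x_0$. For $d=1$, it is Khintchine's characterization of ordinary unimodality; see [2, 6].

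Let $X_1,\dots,X_{n+1}$ be i.i.d. with $n\ge d+1$. Let $\bar X_n$ and $S_n$ be the mean and the unbiased covariance matrix of the first $n$ observations. With $\mathbb B$ the closed unit ball, set
$$\mathcal E_n(\lambda)=\bar X_n+\lambda S_n^{1/2}\mathbb B .$$
The empirical Chebyshev inequality [9], [11, Theorem 2.1] states that, if $S_n$ is almost surely nonsingular,
$$\mathbb P\big(X_{n+1}\notin\mathcal E_n(\lambda)\big)\le\frac1{n+1}\left\lfloor(n+1)\Big(\frac dn+\frac{d(n^2-1)}{n^2\lambda^2}\Big)\right\rfloor\le\frac dn+\frac{d(n^2-1)}{n^2\lambda^2}.\tag{2}$$

We write $P_{n,d}(\lambda)$ for the supremum of the left-hand side over all star-unimodal laws. The constant of the multivariate Gauss inequality is
$$c_d=\Big(\frac2{d+2}\Big)^{2/d},\qquad c_1=\frac49,\quad c_2=\frac12 .$$
We ask whether the last term of (2) may be multiplied by $c_d$. For $\alpha\in(d/n,1)$, define $\lambda=\lambda_n(\alpha)$ by
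$$\alpha=\frac dn+c_d\,\frac{d(n^2-1)}{n^2\lambda^2},\qquad\text{that is,}\qquad\lambda_n(\alpha)=\sqrt{\frac{c_d\,d\,(n^2-1)}{n(n\alpha-d)}}.\tag{3}$$
The question is whether $P_{n,d}(\lambda_n(\alpha))\le\alpha$. The volume of $\mathcal E_n(\lambda_n(\alpha))$ is $2/(d+2)$ times that of the ellipsoid calibrated by the right-hand side of (2).

**Related Works.** *Unimodal inequalities with known moments.* The univariate theory is presented in [8, 4]. Multivariate Gauss inequalities appear in [2, 10, 12], and Bedin [1] gives a recent account with a direct proof of sharpness. The closed-form ellipsoidal bounds in this literature are centered at the mode, or assume that the mode equals the mean. Two classical ideas enter our proofs: majorizing an indicator on average along rays, as in [12], and the fact that the mode cannot lie many standard deviations from the mean [5].

*Inequalities with estimated moments.* The use of exchangeability and of the rank-one update of the covariance matrix is due to [9, 11]. Closest to our result is a one-sided inequality of Priore and Oishi [7]. It assumes that the *studentized* observation is unimodal, which they verify for Gaussian data. This assumption does not follow from unimodality of the data; see Appendix A.

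*Conformal prediction.* Rank-based prediction sets [14] are valid without shape assumptions, but they use the individual observations. Our question concerns rules that use only the sample mean, the sample covariance and a multiplier fixed in advance.

## 3 Data-Driven Prediction Intervals

We begin with $d=1$, where all constants are explicit.

**Theorem 2.** *Let $X_1,\dots,X_{n+1}$ be i.i.d. unimodal real random variables. Let $\alpha\le1/9$ and $n>1/\alpha$, and set*
$$\lambda_n(\alpha)=\frac23\sqrt{\frac{n^2-1}{n^2\alpha-n}} .$$
*Then, with $s_n=S_n^{1/2}$,*
$$\mathbb P\big(|X_{n+1}-\bar X_n|\le\lambda_n(\alpha)\,s_n\big)\ge1-\alpha .$$

The theorem covers the usual confidence levels of $90\%$, $95\%$ and $99\%$. In particular, for every $n\ge17$, a new observation violates the estimated three-sigma limits with probability at most $4/81+1/n$.

The next result shows that both terms in (3) are needed, in every dimension.

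**Theorem 3.** *Let $n\ge d+1$. Then $P_{n,d}(\lambda)\ge d/(n+1)$ for every $\lambda>0$. If $\lambda^2\ge(d+2)c_d$, then also $P_{n,d}(\lambda)\ge c_d\,d/\lambda^2$.*

Appendix A compares these bounds with (2). All proofs are given in Appendix B.

## 4 Prediction Ellipsoids for Star-Unimodal Data

If the mode is known, as for an error distribution that peaks at zero, the Gauss constant survives estimation of the second moments without restriction.

**Theorem 4.** *Let $X_1,\dots,X_{n+1}\in\mathbb R^d$ be i.i.d. and star-unimodal with mode $x_0$, where $n\ge d$. Set $M_n=\frac1n\sum_{i\le n}(X_i-x_0)(X_i-x_0)^\top$. For every $\lambda>0$,*
$$\mathbb P\big(X_{n+1}\notin x_0+\lambda M_n^{1/2}\mathbb B\big)\le\frac d{n+1}+c_d\,\frac{dn}{(n+1)\lambda^2}.$$

If the center is estimated, the answer depends on the dimension.

**Theorem 5.** *For every $d$, there are constants $\alpha_d,K_d>0$ such that the following hold for all $\alpha\in(0,\alpha_d]$.*

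*(a) If $d\le10$, then $P_{n,d}(\lambda_n(\alpha))\le\alpha$ for all $n>d/\alpha$.*

*(b) For every $d$, $P_{n,d}(\lambda_n(\alpha))\le\alpha+K_d\alpha^2$ for all $n>d/\alpha$.*

*(c) If $d\ge11$, then $P_{n,d}(\lambda_n(\alpha))\ge\alpha+\alpha^2/K_d$ for all sufficiently large $n$.*

The threshold comes from two competing effects. Moving the mode away from the mean can make it cheaper, in terms of variance, to place mass outside the ellipsoid. It also spreads out the central mass, which costs variance. The cost prevails exactly when $1+d/2<(1+2/d)^d$.

## 5 Numerical Illustration

The table lists multipliers $\lambda$ for $d=1$. All entries are evaluations of the formulas above. The last column is the lower bound $2/(3\sqrt\alpha)$ on any valid multiplier, which follows from Theorem 3.

| $\alpha$ | $n$ | (2) without rounding | (2) with rounding | Theorem 2 | Lower bound |
|---|---|---|---|---|---|
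| 0.10 | 50 | 3.53 | 3.20 | **2.36** | 2.11 |
| 0.05 | 50 | 5.77 | 5.07 | **3.85** | 2.98 |
| 0.05 | 100 | 5.00 | 4.50 | **3.33** | 2.98 |
| 0.05 | 500 | 4.56 | 4.48 | **3.04** | 2.98 |
| 0.01 | 500 | 11.18 | 10.01 | **7.45** | 6.67 |

## 6 Final Remarks

We have shown that unimodality improves the empirical Chebyshev inequality by the full Gauss constant, and we have found the dimensions in which this remains true for an estimated center.

Two limitations remain. Theorem 2 covers $\alpha\le1/9$, whereas the population inequality extends to $1/6$. Moreover, the constants $\alpha_d$ and $K_d$ come from a compactness argument, so for $d\ge2$ and an unknown mode we do not certify a specific level such as $5\%$. We leave the largest admissible levels to future work.

---

**Supplementary material.** Appendix A discusses sharpness and consequences of the results. Appendix B contains the proofs of Theorems 2–5.

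## A Further Discussion of Main Results

**Length of radius.** Let $\alpha<d/(d+2)$. By Theorem 3 and monotonicity in $\lambda$, every multiplier valid at level $\alpha$ is at least $\sqrt{c_dd/\alpha}$. Wherever it is valid, $\lambda_n(\alpha)$ is therefore optimal up to the factor $(1-d/(n\alpha))^{-1/2}$.

**Effect of rounding.** Let $d=1$, and let $j$ be the integer part in (2). If the value $\alpha$ in (3) is at most $1/9$, then $n\ge10$ and
$$(n+1)\alpha<\tfrac49(j+1)+\tfrac59\cdot\tfrac{11}{10}.$$
The right-hand side is less than $j$ for $j\ge2$. Within its range, Theorem 2 thus improves the rounded bound whenever that bound exceeds $1/(n+1)$, the value that no inequality can beat.

**Known moments.** Let $X$ be star-unimodal with nonsingular covariance $\Sigma$ and arbitrary mode. Letting $n\to\infty$ in Theorem 5(a) and using Fatou's lemma gives, for $d\le10$ and $\lambda^2\ge c_dd/\alpha_d$,
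$$\mathbb P\big((X-\mathbb EX)^\top\Sigma^{-1}(X-\mathbb EX)>\lambda^2\big)\le c_d\,d/\lambda^2 .$$
For $d\ge11$, the proof of Theorem 5(c) gives a counterexample for every large $\lambda$.

**Studentized data.** The one-sided bound of [7] tends to $4/(9(n+1))$ as $\lambda\to\infty$. The first example in Section B.3, with $\Theta=1$, has one-sided probability arbitrarily close to $1/(n+1)$. Hence unimodal data need not satisfy the hypothesis of [7].

**Debiased estimators.** In the main theorem of [3], suppose that the modulus of the remainder is unimodal, that $\gamma$ is fixed, and that $(1-\gamma)\alpha\le1/9$. Theorem 2 then allows their constant $c_l(\alpha)$ to be replaced by $\frac23c_l(\alpha)$.

## B Proofs

Throughout, we write
$$N=n+1,\qquad c=c_d,\qquad b=c^{-1/2}=(1+d/2)^{1/d}\in(1,\tfrac32],$$
$$a_1=\mathbb ET=\frac d{d+1},\qquad a_2=\mathbb ET^2=\frac d{d+2}.$$

### B.1 Common framework

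Write $X_i=x_0+T_iV_i$ as in (1). For the upper bounds, we may assume that $V_i$ has a density. Indeed, the complement of the coverage event is open in $(\mathbb R^d)^N$. We can therefore add a vanishing Gaussian perturbation to each $V_i$ and apply Fatou's lemma. The sample matrices are then almost surely nonsingular.

Let $\alpha$ and $\lambda$ be related by (3), and set
$$u=(\lambda^2S_n)^{-1/2}(X_N-\bar X_n),\qquad m=(\lambda^2S_n)^{-1/2}(x_0-\bar X_n),$$
$$t=\frac{n\lambda^2}{n^2-1},\qquad\kappa=\frac t{c+t}\in(0,1).$$
Noncoverage is the event $|u|>1$. By (3), $\alpha=d/(n\kappa)$, so
$$1/N\le\kappa\alpha.\tag{4}$$
Define
$$W=\frac{(c+t)|u|^2}{1+t|u|^2},\qquad L=\frac{(m-u/N)\cdot u}{1+t|u|^2},$$
$$Q=(m-u/N)^\top(I+tuu^\top)^{-1}(m-u/N).$$

The unknown law of the remainders enters only through the following identities.

**Lemma 6.** *If $\psi(Q)$ is integrable, then $\mathbb E[\psi(Q)W]=\alpha\,\mathbb E\psi(Q)$. In particular, $\mathbb EW=\alpha$. Moreover, $\mathbb E[L\mathbf 1_{\{Q\le1\}}]=0$.*

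*Proof.* Let $\Gamma=\sum_{i\le N}(X_i-\bar X_N)(X_i-\bar X_N)^\top$, and set
$$\ell_i=(X_i-\bar X_N)^\top\Gamma^{-1}(X_i-\bar X_N),\qquad\ell_i'=(x_0-\bar X_N)^\top\Gamma^{-1}(X_i-\bar X_N).$$
Then $\sum_i\ell_i=d$ and $\sum_i\ell'_i=0$. These quantities are affine invariant. In the coordinates defining $u$ and $m$, the full mean is $u/N$ and the full scatter matrix is
$$\frac{n-1}{\lambda^2}I+\frac nNuu^\top=\frac{n-1}{\lambda^2}(I+tuu^\top).$$
It follows that
$$\ell_N=\frac nN\kappa W,\qquad\ell_N'=tL,\qquad Q=\frac{n-1}{\lambda^2}(x_0-\bar X_N)^\top\Gamma^{-1}(x_0-\bar X_N).$$
Thus $Q$ is a symmetric function of all $N$ observations. By exchangeability, $\mathbb E[\psi(Q)\ell_N]=\frac dN\mathbb E\psi(Q)$, which is the first claim.

The Cauchy–Schwarz inequality gives
$$|L|\le\sqrt{QW/c}.\tag{5}$$
Since $W\le1/\kappa$, the variable $L\mathbf 1_{\{Q\le1\}}$ is bounded. Exchangeability and $\sum_i\ell_i'=0$ give the second claim. ∎

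We now integrate the known factor. Given $X_1,\dots,X_n$ and $V_N$, we have $u=m+Tv$ with fixed $m$ and $v$. Write $\langle\cdot\rangle$ for the average over $T$ alone. If $g=g(m,u)$ is integrable and
$$\big\langle g-\mathbf 1_{\{|u|>1\}}\big\rangle\ge0\qquad\text{for all }m\text{ and all }v\ne0,\tag{6}$$
then $\mathbb P(|u|>1)\le\mathbb Eg$.

**Lemma 7.** *Let $m=0$, $v\ne0$ and $t\ge0$. Then $\langle W-\mathbf 1_{\{|u|>1\}}\rangle\ge0$, with equality if and only if $t=0$ and $|v|=b$.*

*Proof.* We have
$$W-c|u|^2=\frac{t|u|^2(1-c|u|^2)}{1+t|u|^2},\qquad W-1=\frac{c|u|^2-1}{1+t|u|^2}.\tag{7}$$
With $f(\rho)=ca_2\rho^2-(1-\rho^{-d})_+$, this gives
$$\big\langle W-\mathbf 1_{\{|u|>1\}}\big\rangle=f(|v|)+t\Big\langle\frac{|u|^2(1-c|u|^2)}{1+t|u|^2}\Big\rangle.\tag{8}$$
The function $f$ is positive on $(0,1]$. On $(1,\infty)$, it satisfies $f''>0$ and $f(b)=f'(b)=0$. This proves the lemma for $|v|\le b$.

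Let $|v|>b$. Conditionally on $T|v|\le b$, the variable $T|v|$ has the law of $Tb$, so this event contributes a nonnegative amount. On its complement, $W>1$ by (7). ∎

### B.2 Proof of Theorem 2

Here $c=4/9$, and (4) gives $1/N\le\kappa/9$. Set
$$x=\tfrac49u^2,\qquad\omega=\frac1{1-\kappa+\kappa x},\qquad r=|m-u/N|.$$
Then $W=\omega x$ and $Q=(1-\kappa)\omega r^2$. We use
$$g=W+h,\qquad h=\varepsilon\,\omega^{3/2}r^3\,(9W-1),\qquad\varepsilon=\tfrac4{15}(1-\kappa).$$

**Step 1: $\mathbb Eg\le\alpha$.** The function $h$ is a positive constant times $Q^{3/2}(9W-1)$. By Lemma 6 and $9\alpha\le1$, it suffices to show that $\mathbb EQ^{3/2}<\infty$.

Suppose that $|\bar X_N-x_0|\ge R\sqrt\Gamma$ with $R\ge2$. Then every ratio $|X_j-x_0|/|X_1-x_0|$ lies in $[1/q,q]$, where $q=(R+1)/(R-1)$. Given $X_1$ and all $V_j$, these events are independent for $j\ge2$, and each has probability at most $1-q^{-2}\le4/R$. The supposed event thus has probability at most $(4/R)^n$. Since $n\ge10$, the moment is finite.

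It remains to prove (6). Since $T$ is uniform, we must show
$$\int_Jg\,du\ge\big|J\setminus[-1,1]\big|\tag{9}$$
for every interval $J$ with endpoints $m$ and $z\in\mathbb R$. By symmetry, assume $m\ge0$.

We use the increasing substitution $y=\frac23u\sqrt\omega$, for which $y^2=W$ and $dy=\frac23(1-\kappa)\omega^{3/2}du$. Then
$$h\,du=\tfrac25r^3\,d\Lambda,\qquad d\Lambda=(9y^2-1)\,dy.$$
We regard $\Lambda$ as a symmetric signed measure in the variable $u$. Let $u_0\in(0,\frac12]$ be the point where $y=\frac13$. Then $h\ge0$ for $|u|\ge u_0$. Since $y(1)=\frac23(1-5\kappa/9)^{-1/2}\ge\frac23+\frac{5\kappa}{27}$,
$$\Lambda([0,u_0])=-\tfrac29,\qquad\Lambda([u_0,1])\ge\tfrac49\big(1+\tfrac54\kappa\big).\tag{10}$$

**Step 2: $\int_Jg\,du\ge0$.** If $|u|\ge m$, then $r\le\frac{10}9|u|$, so $\sqrt\omega\,r\le\frac53|y|$. As $h<0$ requires $|y|<\frac13$, we get
$$h\ge-\tfrac4{15}\big(\tfrac53\big)^3\tfrac13\,y^2\ge-W.$$
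Hence $g\ge0$ for $|u|\ge m$, and we only need to consider $J=[z,m]$ with $-m\le z<m$.

On such an interval, $k_-m^3\le r^3\le k_+m^3$, where $k_\pm=(1\pm\kappa/9)^3$. Put $M=m/\sqrt{1-\kappa}$. Using $\omega^{-1}\ge1-\kappa$, we obtain
$$g\,du\ge\tfrac32\sqrt{1-\kappa}\,\Big[(1+9\varepsilon k_-M^3)\,y^2-\varepsilon k_+M^3\Big]dy.$$
The average of $y^2$ over any interval with endpoint $y(m)$ is at least $y(m)^2/4=M^2/(9+4\kappa M^2)$. It therefore suffices to show
$$\varepsilon\,(9k_+M-AM^3)\le1,\qquad A=9k_--4\kappa k_+.$$
We have $A\ge9-3\kappa-4\kappa(10/9)^3\ge9(1-\kappa)$ and $k_+^3\le e^\kappa$. The square of the maximum of the left-hand side over $M\ge0$ is
$$\frac{108\,\varepsilon^2k_+^3}A\le\frac{64}{75}(1-\kappa)e^\kappa\le1.$$

**Step 3: The deficit to the right of $1$.** For $|u|\ge\frac32$, we have $g\ge W\ge1$. We claim that
$$1-g\le(1-x)(1-m^3)_+\qquad\text{for }1\le u\le\tfrac32.\tag{11}$$
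In this range, $\omega\ge1$, $W\ge x$ and $1-W=(1-\kappa)\omega(1-x)$. Hence
$$1-g\le(1-\kappa)\omega\Big[1-x-\tfrac4{15}r^3(4u^2-1)\Big].$$

If $m<\kappa$, then (11) follows from
$$(1-\kappa)\omega\le1-\frac{4\kappa}{9-5\kappa}\le1-\kappa^3\le1-m^3,$$
where we used $\kappa^2(9-5\kappa)\le4$ on $[0,1]$.

If $m\ge\kappa$, then $r\ge m(1-u/9)$. The function $\frac4{15}(1-u/9)^3(4u^2-1)$ increases on $[1,\frac32]$. Its value at $1$ is $\frac45(\frac89)^3>\frac59\ge1-x$. The bracket is thus at most $(1-x)(1-m^3)$, and (11) follows from $(1-\kappa)\omega\le1$.

Integrating (11) gives
$$\int_1^\infty(1-g)_+\,du\le\tfrac4{27}(1-m^3)_+.\tag{12}$$

**Step 4: The surplus between $m$ and $1$.** For $m\le1$, we claim that
$$\int_m^1g\,du\ge\int_m^1x\,du=\tfrac4{27}(1-m^3).\tag{13}$$
On $[0,1]$, we have $W-x\ge\kappa x(1-x)\ge0$. There are three cases.

- If $m\ge u_0$, then $h\ge0$ on $[m,1]$.
- If $\kappa\le m<u_0$, then $\frac89m\le r\le m$ on $[0,1]$. By (10), $\int_m^1r^3d\Lambda\ge m^3\big[(\frac89)^3\frac49-\frac29\big]\ge0$.
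- If $m<\min(\kappa,u_0)$, then $r\le\max(m,u/N)\le\min(\kappa,\frac12)$ on $[m,u_0]$. Hence $\int_m^1h\,du\ge-\frac25\cdot\frac\kappa4\cdot\frac29=-\frac\kappa{45}$. This is compensated by $\int_{1/2}^1\kappa x(1-x)\,du\ge\frac{4\kappa}{81}$.

In each case, (13) follows.

**Step 5: Proof of (9).** By Lemma 7,
$$\int_z^0W\,du\ge(-1-z)_+\qquad(z\le0).\tag{14}$$

*Case $m\le1$, $z\ge-1$.* For $z\le1$, use Step 2. For $z>1$, combine (12) and (13).

*Case $m\le1$, $z<-1$.* On $[z,m]$, the function $r=m-u/N$ decreases. Let $r_0$ be its value at $-u_0$. Then $r\ge r_0$ on $[-1,-u_0]$, and $r\le r_0$ on the part of $J$ where $\Lambda$ is negative. By (10), $\int_Jr^3d\Lambda\ge r_0^3(\frac49-\frac49)=0$. Now apply (14).

*Case $m>1$.* By Step 3, $g\ge1$ on $[1,\infty)$. In view of (14), it suffices to show that $\int_z^1h\,du\ge0$ for $z<1$. This is clear for $z\ge u_0$. Otherwise, note that $r\ge m(1-\kappa/9)$ on $[u_0,1]$ and $r\le m(1+\kappa/18)$ on $[-u_0,u_0]$. By (10),
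$$\int_z^1r^3d\Lambda\ge\tfrac49m^3\Big[(1-\tfrac\kappa9)^3(1+\tfrac54\kappa)-(1+\tfrac\kappa{18})^3\Big].$$
This is nonnegative, because $(1-\frac\kappa3)(1+\frac54\kappa)\ge1+\frac\kappa2\ge(1+\frac\kappa{18})^3$.

Thus (6) holds, and $\mathbb P(|u|>1)\le\mathbb Eg\le\alpha$. ∎

### B.3 Proof of Theorem 3

For the first bound, let $X=Te^{kE}\Theta$. Here $E$ is uniform on $[0,1]$, $\Theta$ is uniform on the unit sphere, and $T,E,\Theta$ are independent. With probability $d/N$, the variable $E_N$ is among the $d$ largest of $E_1,\dots,E_N$.

On this event, there is almost surely a vector $a$ with $a\cdot\Theta_N\ne0$ that is orthogonal to all $\Theta_i$ with $E_i>E_N$. As $k\to\infty$, we have $(a\cdot X_i)/(a\cdot X_N)\to0$ for all $i\le n$. Projecting onto $a$ shows that $X_N\notin\mathcal E_n(\lambda)$ for large $k$. Fatou's lemma gives the bound.

For the second bound, we use the extremal law of the Gauss inequality [1]. Let $X$ be uniform on $\mathbb B$ with probability $p=(d+2)c/\lambda^2$, and zero otherwise. Its covariance is $\Sigma=(c/\lambda^2)I$. The Cauchy–Binet formula, applied to the vectors $(1,X_i)$, gives
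$$\mathbb E\det S_n=\frac{(n-1)\cdots(n-d)}{(n-1)^d}\det\Sigma\le\det\Sigma .$$
Comparing volumes and using Jensen's inequality, we obtain
$$\mathbb P\big(X_N\notin\mathcal E_n(\lambda)\big)\ge p\big(1-\lambda^d\,\mathbb E\sqrt{\det S_n}\big)\ge p\,(1-c^{d/2})=\frac{cd}{\lambda^2}.\qquad∎$$

### B.4 Proof of Theorem 4

In this proof only, set $u=(\lambda^2M_n)^{-1/2}(X_N-x_0)$ and $t=\lambda^2/n$, and define $W$ by the same formula as before. Let $\Gamma_0=\sum_{i\le N}(X_i-x_0)(X_i-x_0)^\top$.

The variables $(X_i-x_0)^\top\Gamma_0^{-1}(X_i-x_0)$ are exchangeable and sum to $d$. The last one equals $t|u|^2/(1+t|u|^2)$. Hence $\mathbb EW=\frac dN(1+c/t)$, which is the claimed bound. Conditionally, $u=Tv$, so Lemma 7 gives $\mathbb P(|u|>1)\le\mathbb EW$. ∎

### B.5 Proof of Theorem 5

For $\beta\in\mathbb R$, define
$$F_\beta(m,v)=\big\langle c|u|^2+\beta\,m\cdot u\big\rangle,\qquad G_\beta(m,v,t)=\Big\langle W+\frac{\beta\,m\cdot u}{1+t|u|^2}-\mathbf 1_{\{|u|>1\}}\Big\rangle .$$
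Write $\beta=2c(s-1)$, and let $\beta_*$ correspond to $s_*=b(d+1)/(d+2)$.

**Lemma 8.** *The quadratic form $F_0$ is positive definite. The form $F_{\beta_*}$ is positive definite for $d\le10$. For $d\ge11$, it is negative at some pair of parallel vectors.*

*Proof.* We have $F_\beta=c\big[(2s-1)|m|^2+2sa_1\,m\cdot v+a_2|v|^2\big]$, and
$$s^2a_1^2-(2s-1)a_2=\frac{d\,\big(ds-(d+1)\big)\big((d+2)s-(d+1)\big)}{(d+1)^2(d+2)} .$$
Thus $F_\beta$ is positive definite for $\frac{d+1}{d+2}<s<\frac{d+1}d$, a range that contains $s=1$. For $s>\frac{d+1}d$, it is negative at some parallel pair.

Since $b>1$, the value $s_*$ lies in the first range exactly when $b<1+2/d$, that is,
$$1+d/2<(1+2/d)^d.$$
Direct evaluation verifies this for $d\le10$; at $d=10$ it reads $6<6.19\ldots$. The reverse strict inequality holds for $d=11$ and $d=12$, where $6.5>6.28\ldots$ and $7>6.35\ldots$. It also holds for $d\ge13$, because $7.5>e^2$. ∎

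**Lemma 9.** *Fix $0<v_0<1$ and $B\ge2$. There are $\delta,k,C>0$ such that, for $|m|\le\delta$, $v_0\le|v|\le B$ and $0\le t\le3d$,*
$$G_{\beta_*}\ge kt-C|m|^2,\qquad G_0\ge kt-C|m|.$$
*Moreover, $G_{\beta_*}(m,v,0)=O(|m|^2)$ as $m\to0$, uniformly over $|v|=b$.*

*Proof.* The function $G_\beta$ is continuous for $v\ne0$, since a line meets the unit sphere in at most two points. By Lemma 7, its restriction to $m=0$ is positive outside
$$Z=\{m=0,\ |v|=b,\ t=0\}.$$
Outside any fixed neighborhood of $Z$, compactness therefore gives a positive lower bound once $\delta$ is small. It remains to work near $Z$.

There, $\langle\mathbf 1_{\{|u|>1\}}\rangle=1-\tau^d$, where $\tau$ is the positive root of $|m+\tau v|=1$. This root is smooth and satisfies $\tau|v|=1-m\cdot v/|v|+O(|m|^2)$. Hence $G_\beta$ is smooth near $Z$, and on $Z$,
$$\nabla_mG_\beta=\big(2csa_1b-db^{-d}\big)\frac v{|v|}.$$
For $s=s_*$, both terms in the parentheses equal $2d/(d+2)$, so the gradient vanishes. This proves the last assertion.

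Put $\Delta=|v|-b$. By (8) and $f''(b)>0$, we have $G_\beta(0,v,t)\ge2k(t+\Delta^2)$ near $Z$ for some $k>0$. The bound on $G_0$ follows from Lipschitz continuity in $m$. For $\beta_*$, Taylor's formula gives
$$G_{\beta_*}\ge2k(t+\Delta^2)-C'|m|\big(t+|\Delta|+|m|\big).$$
For $\delta\le k/C'$, this is at least $kt-C|m|^2$. ∎

**Proof of (a) and (b).** We may assume $\alpha\le1/3$, so $n\ge3d$. If $t\ge3d$, the argument of the integer part in (2) is
$$d(1+1/n)(1+1/t)<d+1.$$
The noncoverage probability is then at most $d/N<\alpha$. From now on, let $t\le3d$.

Put $\psi=\min(Q,1)$ and
$$g=(1+\gamma)W+\beta L\mathbf 1_{\{Q\le1\}}+\varepsilon\psi\,\Big(\frac W\alpha-1\Big).$$
For (a), take $(\beta,\gamma)=(\beta_*,0)$. For (b), take $(\beta,\gamma)=(0,K\alpha)$. The constants $\varepsilon\in(0,1]$ and $K$ are chosen below. Lemma 6 gives $\mathbb Eg=(1+\gamma)\alpha$, so it remains to verify (6).

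All constants below depend only on $d$, and $\alpha_d$ is chosen last. We use $1/N\le\alpha$ and $1/N\le\alpha t/c$, both from (4), together with
$$\frac{|m-u/N|^2}{1+t|u|^2}\le Q\le|m-u/N|^2.\tag{15}$$

By (5) and the arithmetic–geometric mean inequality,
$$g\ge W+\varepsilon\psi\Big(\frac W{2\alpha}-1\Big)-\frac{\beta^2\alpha}{2c\varepsilon}.\tag{16}$$
Let $\eta=1/(3+36d)$. Since $W$ increases with $|u|$ and $c\ge4/9$, (7) gives $W\ge1+2\eta$ for $|u|\ge2$. For small $\alpha$, the function $H=g-\mathbf 1_{\{|u|>1\}}$ therefore satisfies $H\ge-3$ everywhere and $H\ge\eta$ for $|u|\ge2$. In particular,
$$\langle H\rangle\ge0\quad\text{whenever}\quad\langle\mathbf 1_{\{H<\eta\}}\rangle\le\eta/4.\tag{17}$$

*Case 1: $|m|\le1$ and $|v|\ge B$.* Choose $B$ with $(3/B)^d\le\eta/4$. Since $|u|<2$ implies $T<3/B$, (17) applies.

*Case 2: $|m|\le v_0$ and $|v|\le v_0$, where $v_0\le1/4$.* Here $|u|<1$ and $Q\le1$. With $D=|m|^2+|v|^2$, we have
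$$W\ge c|u|^2,\qquad L=m\cdot u+O(D^2+\alpha D),\qquad Q=O(D).$$
Consequently,
$$\langle H\rangle\ge F_\beta(m,v)-CD\,(D+\alpha+\varepsilon),$$
where $C$ does not depend on $v_0$ or $\varepsilon$. By Lemma 8, we can fix $v_0$ and $\varepsilon$ so that this is nonnegative for all small $\alpha$. This is the only place where (a) uses $d\le10$.

*Case 3: $|m|\le\delta$ and $v_0\le|v|\le B$.* Take $\delta\le v_0/4$ as in Lemma 9. Then $u$ and $W$ are bounded, and $Q\le1$ for small $\alpha$. As $|u|\ge v_0/4$ for $T\ge1/2$, there is $k_1>0$ with
$$\langle W\rangle\ge\Big\langle\frac W{1+t|u|^2}\Big\rangle\ge k_1.$$
Insert the bounds
$$\tfrac12|m|^2-|u|^2/N^2\le|m-u/N|^2\le2|m|^2+2|u|^2/N^2$$
into (15). Since $1/(\alpha N^2)\le1/N\le\alpha t/c$, we obtain
$$\langle H\rangle\ge G_\beta+k_1\gamma+\Big(\frac{\varepsilon k_1}{2\alpha}-2\Big)|m|^2-C\alpha t.$$
In (a), this is nonnegative for small $\alpha$ by Lemma 9. In (b), the term $C|m|$ from Lemma 9 satisfies
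$$C|m|\le\frac{\varepsilon k_1}{4\alpha}|m|^2+\frac{C^2\alpha}{\varepsilon k_1}.$$
The same conclusion therefore holds with $K=C^2/(\varepsilon k_1^2)$.

*Case 4: $|m|>\delta$.* Put $\rho=\eta\delta/(8d)$. For $\rho\le|u|\le2$ and $\alpha\le\delta/4$, we have $W\ge c\rho^2$ and, by (15), $\psi\ge\delta^2/(4+48d)$. By (16), $H\ge\eta$ on this range once $\alpha$ is small.

Thus $H<\eta$ forces $|u|<\rho$, and hence $|m|-\rho<T|v|<|m|+\rho$. The probability of this event is at most
$$1-\Big(\frac{|m|-\rho}{|m|+\rho}\Big)^d\le\frac{2d\rho}\delta=\frac\eta4,$$
so (17) applies.

The four cases cover all pairs $(m,v)$. This proves (a) and (b).

**Proof of (c).** Fix a unit vector $e$. By Lemma 8, there are real $\mu,\nu_0$ with $F_{\beta_*}(\mu e,\nu_0e)<0$. This condition is open and invariant under nonzero scaling, so we may arrange that
$$\mu+a_1\nu_0=-a_1b/\sqrt d .$$
Let $\Theta$ be uniform on the unit sphere of $e^\perp$. For small $p>0$, consider the star-unimodal vector $X=p\mu e+TV$, where
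$$V=\begin{cases}b\big(\xi e+\sqrt{1-\xi^2}\,\Theta\big)&\text{with probability }p,\\ p\nu e&\text{with probability }1-p.\end{cases}$$
It has mean zero and covariance proportional to $I$ provided that
$$\mu+a_1\big(b\xi+(1-p)\nu\big)=0,$$
$$a_2b^2\Big(\xi^2-\frac{1-\xi^2}{d-1}\Big)+p\big(a_2(1-p)\nu^2-\mu^2\big)=0.$$
At $p=0$, these equations hold with $(\nu,\xi)=(\nu_0,d^{-1/2})$. Their Jacobian in $(\nu,\xi)$ at this point is triangular and nonsingular. The implicit function theorem provides smooth solutions for small $p$.

Set $\alpha=c\,\mathbb E|X|^2=a_2p+O(p^2)$. By continuity, every sufficiently small $\alpha>0$ arises in this way, and $X$ has covariance $\frac\alpha{cd}I$. Since $\mathbb EX=0$,
$$\alpha-\mathbb P(|X|>1)=\mathbb E\Big[c|X|^2+\beta_*\,p\mu\,e\cdot X-\mathbf 1_{\{|X|>1\}}\Big].$$
The first component of $V$ has length $b$, so it contributes $O(p^3)$ by the last assertion of Lemma 9. For the second component, $|X|<1$, and the contribution is $(1-p)p^2F_{\beta_*}(\mu e,\nu e)$. Therefore
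$$\alpha-\mathbb P(|X|>1)=p^2F_{\beta_*}(\mu e,\nu_0e)+O(p^3).$$
Hence there is $k>0$ with $\mathbb P(|X|>1)\ge\alpha+2k\alpha^2$ for all small $\alpha$.

Finally, sample from this law. As $n\to\infty$, we have $\bar X_n\to0$ and $\lambda_n(\alpha)^2S_n\to I$ almost surely. By Fatou's lemma, the noncoverage probability is at least $\alpha+k\alpha^2$ for all large $n$. Enlarging $K_d$ and decreasing $\alpha_d$ if necessary completes the proof. ∎
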